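# A Short Proof of the Asymptotic Normality of Robust Local Estimators at a Jump

Claude

*Autonomous unpublished manuscript*

**Abstract** Müller (2002) found the normal limit distribution of asymptotically linear local estimators at a jump of a regression function. Her theorem concerns $2N+1$ equidistant points in a window of width of order $N^{-1/2}$, a square integrable influence function, and errors that are normal or have a smooth density with bounded derivative ratios. We prove the full theorem by computing one characteristic function. The proof needs no expansion of the log-likelihood, no Lindeberg condition and none of Le Cam's lemmas.

**Key words** Robust Estimators, Jump Regression, Asymptotic Linearity, Characteristic Functions.

## 1 Introduction

Suppose that a regression function is estimated at $t_0$ by applying a location estimator to the observations in a small window around $t_0$. If the function jumps at $t_0$, the window contains data from two levels. The mean averages these levels, whereas a robust estimator may stay with the one that supplies most of the data. For smooth regression functions, robust kernel estimators were analysed by Härdle and Gasser (1984). Müller (2002) obtained the limit distribution at a jump for the class of asymptotically linear estimators.

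Müller compares the true model with one that is constant on each side of the jump. She expands the log-likelihood ratio to second order, separately for normal and non-normal errors, and handles the quadratic terms by a weighted law of large numbers. She then checks Lindeberg's condition and concludes with the Cramér–Wold device and Le Cam's third lemma. We know of no other published proof of her theorem. The expansion could also be derived from differentiability in quadratic mean, by adapting van der Vaart (1998, Theorem 7.2 and Lemma 7.6) to triangular arrays. That route still requires the quadratic terms, a joint central limit theorem and the third lemma.

The proof given here keeps Müller's comparison model and removes these steps. The likelihood ratio of a single observation is expanded to first order only. This suffices to discard the nonlinear part of the estimator and to evaluate the characteristic function of the linear part factor by factor.

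Both parts of the argument have classical origins. The first is the second moment method for contiguity, see Kunisky et al. (2019, Lemma 1.13). Guha Niyogi and Dhar (2026, Appendix A.1.6) use it for mixture alternatives in place of a log-likelihood expansion. The second is the usual Fourier proof of the central limit theorem with one additional cross term, which produces the bias. Avoiding the third lemma is not a new aim either: Behnen and Neuhaus (1975) treated sums of independent variables under contiguous alternatives by truncation. No truncation is needed below.

## 2 The model and the estimators

Write $K=2N+1$. The data are $Y_N=(Y_{-NN},\dots,Y_{NN})$ with

$$Y_{nN}=\mu(t_{nN})+Z_{nN},$$

where $t_{nN}\in[a,b]$ and the $Z_{nN}$ are independent with common distribution $P$. The function $\mu$ equals $\mu_1$ on $[a,t_0]$ and $\mu_2$ on $(t_0,b]$. The two levels at $t_0$ are $\theta=\mu_1(t_0)$ and $\theta+c=\mu_2(t_0)$, and $c=0$ is allowed.

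Let $f$ be the density of $P$ with respect to Lebesgue measure $\lambda$, and let $P_s$ have the density $f_s(y)=f(y-s)$. A fixed number $\alpha\in(0,1)$ describes the share of design points to the left of the jump, and $P_{\theta,\alpha}=\alpha P_\theta+(1-\alpha)P_{\theta+c}$.

An estimator $\hat\theta_N:\mathbb R^K\to\mathbb R$ is called asymptotically linear, with center $\hat\theta(P_{\theta,\alpha})$ and influence function $\psi$, if

$$T_N:=\sqrt K\left(\hat\theta_N(Y_N)-\hat\theta(P_{\theta,\alpha})\right)$$

satisfies

$$T_N-\frac1{\sqrt K}\sum_{n=-N}^N\psi(Y_{nN})\longrightarrow0\quad\text{in probability.}\tag{1}$$

For $s\in\{\theta,\theta+c\}$ we put $\psi_s=\psi-\int\psi\,dP_s$.

## 3 Asymptotic behavior

The true distribution of $Y_N$ and its counterpart in the comparison model are

$$Q^N=\bigotimes_{n=-N}^N P_{\mu(t_{nN})},\qquad P^N=\bigotimes_{t_{nN}\le t_0}P_\theta\ \otimes\bigotimes_{t_{nN}>t_0}P_{\theta+c}.$$

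The assumptions are those of Müller (2002).

A) The design points are $t_{nN}=t_{0N}+n/(N\sqrt K)$, $n=-N,\dots,N$, and exactly $\lceil K\alpha\rceil$ of them are at most $t_0$.

B) The functions $\mu_1$ and $\mu_2$ are twice continuously differentiable on $[a,b]$.

C) Either $P$ is normal with mean $0$ and variance $\sigma^2>0$, or $f$ is three times continuously differentiable and, for some $M,\epsilon>0$ and all $z\in\mathbb R$,

$$\left|\frac{f'(z)}{f(z)}\right|\le M,\qquad\left|\frac{f''(z)}{f(z)}\right|\le M,\qquad\sup_{|\delta|\le\epsilon}\left|\frac{f'''(z+\delta)}{f(z)}\right|\le M.$$

D) Relation (1) holds under $P^N$, with $\int\psi\,dP_{\theta,\alpha}=0$ and $\int\psi^2\,dP_{\theta,\alpha}<\infty$.

The quotients in C) presuppose $f>0$. Square integrability of $\psi$ is tacit in the original statement, since it is equivalent to finiteness of the variance below.

**Theorem 1 (Müller 2002)** *Assume A)–D). Under $Q^N$, the statistic $T_N$ converges in distribution to the normal law with mean*

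$$\beta=\alpha^2\mu_1'(t_0)\int\psi_\theta f_\theta'\,d\lambda-(1-\alpha)^2\mu_2'(t_0)\int\psi_{\theta+c}f_{\theta+c}'\,d\lambda$$

*and variance*

$$v=\alpha\int\psi_\theta^2\,dP_\theta+(1-\alpha)\int\psi_{\theta+c}^2\,dP_{\theta+c}.$$

In particular, under these assumptions $\hat\theta_N$ is consistent at the jump whenever $\hat\theta(P_{\theta,\alpha})=\theta$.

The proof uses less than is assumed. From B) it needs only differentiability of $\mu_1$ and $\mu_2$ at $t_0$. For non-normal errors it needs only a positive, continuously differentiable $f$ with bounded $f'/f$. Thus the conditions on $f''$ and $f'''$ can be dropped.

One cannot simply apply Lindeberg's theorem to the variables $\psi(Y_{nN})$ under $Q^N$, because their variances may be infinite. For example, take standard normal errors, $\theta=c=0$ and $\psi(y)=\operatorname{sgn}(y)\,e^{y^2/4}/(1+|y|)$. Then $\int\psi^2\,dP_s$ is finite only for $s=0$. Characteristic functions cover such cases without extra work.

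## 4 Proof of the theorem

Besides dominated convergence and the Cauchy–Schwarz inequality, we use Lévy's continuity theorem: if characteristic functions converge pointwise to the characteristic function of a distribution, then the corresponding distributions converge weakly to it.

The index $j=1,2$ refers to the two sides of the jump. Put

$$I_1=\{n:t_{nN}\le t_0\},\quad I_2=\{n:t_{nN}>t_0\},\quad(\theta_1,\theta_2)=(\theta,\theta+c),\quad(\alpha_1,\alpha_2)=(\alpha,1-\alpha).$$

Assumption A) gives

$$|I_j|=\alpha_jK+O(1).\tag{2}$$

For $n\in I_j$ let $d_n=\mu_j(t_{nN})-\theta_j$, so that $Q^N$ arises from $P^N$ by shifting the $n$th observation by $d_n$. The dependence of $I_j$ and $d_n$ on $N$ is suppressed.

We need one lemma on the design and one on the errors. The first corresponds to Lemma 1 a), b) of Müller (2002) and is proved afresh.

**Lemma 1** *Assumptions A) and B) imply*

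$$\max_n|d_n|=O(K^{-1/2}),\qquad\frac1{\sqrt K}\sum_{n\in I_j}d_n\longrightarrow(-1)^j\alpha_j^2\,\mu_j'(t_0).$$

*Proof* The numbers $x_n=\sqrt K\,(t_{nN}-t_0)$ form an arithmetic progression with step $1/N$, and $x_n\le0$ exactly for $n\in I_1$. By (2), the two end terms of $(x_n)_{n\in I_j}$ tend to $0$ and $(-1)^j2\alpha_j$. Hence the $x_n$ are uniformly bounded, and their average over $I_j$ tends to $(-1)^j\alpha_j$. Differentiability at $t_0$ gives

$$\sqrt K\,d_n=\mu_j'(t_0)\,x_n+o(1)\quad\text{uniformly in }n\in I_j.$$

This proves the first claim. For the second, sum over $I_j$, divide by $K$ and use (2). □

Let $\|\cdot\|$ be the norm of $L^2(P)$, and define $g=-f'/f$ and $r_d(z)=f(z-d)/f(z)$. Note that $\int r_d\,dP=1$.

**Lemma 2** *Assumption C) implies $g\in L^2(P)$ and $\|r_d-1-dg\|=o(|d|)$ as $d\to0$.*

*Proof* Take $H(z)=(|z|+1)/\sigma^2$ for normal errors and $H(z)=M$ otherwise. In both cases $e^H\in L^2(P)$, and $|g(z-s)|\le H(z)$ for $|s|\le1$. From $r_d(z)=\exp\int_0^dg(z-s)\,ds$ we get

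$$|r_d-1|\le e^{|d|H}-1\le|d|\,e^H\qquad\text{for }|d|\le1.$$

Since $(r_d-1)/d\to g$ pointwise, dominated convergence proves both claims. □

*Proof of the Theorem* For $n\in I_j$ let $X_n=Y_{nN}-\theta_j$. These variables are independent in both models. The distribution of $X_n$ is $P$ under $P^N$, and it has $P$-density $r_{d_n}$ under $Q^N$. The two lemmas give, uniformly in $n$,

$$\|r_{d_n}-1-d_ng\|=o(K^{-1/2}),\qquad\|r_{d_n}-1\|=O(K^{-1/2}).\tag{3}$$

Put $\varphi_j(z)=\psi_{\theta_j}(\theta_j+z)$, so that $\varphi_j\in L^2(P)$ and $\int\varphi_j\,dP=0$. Define

$$S_N=\frac1{\sqrt K}\sum_{j=1}^2\sum_{n\in I_j}\varphi_j(X_n)$$

and fix $u\in\mathbb R$.

*Step 1: $T_N$ may be replaced by $S_N$.* By (2) and $\int\psi\,dP_{\theta,\alpha}=0$,

$$\frac1{\sqrt K}\sum_n\psi(Y_{nN})-S_N=\frac1{\sqrt K}\sum_{j=1}^2|I_j|\int\psi\,dP_{\theta_j}=O(K^{-1/2}).$$

So D) yields $T_N-S_N\to0$ in $P^N$-probability. By independence and (3), the density $L_N=dQ^N/dP^N=\prod_nr_{d_n}(X_n)$ satisfies

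$$\mathrm E_{P^N}L_N^2=\prod_n\left(1+\|r_{d_n}-1\|^2\right)\le\left(1+O(K^{-1})\right)^K=O(1).$$

The Cauchy–Schwarz inequality now gives

$$\left|\mathrm E_{Q^N}e^{iuT_N}-\mathrm E_{Q^N}e^{iuS_N}\right|^2\le\mathrm E_{P^N}L_N^2\cdot\mathrm E_{P^N}\left|e^{iu(T_N-S_N)}-1\right|^2\longrightarrow0,\tag{4}$$

because the last integrand is bounded by $4$ and tends to $0$ in probability.

*Step 2: the characteristic function of $S_N$.* Let $h_j=\exp(iu\varphi_j/\sqrt K)-1$. By independence,

$$\mathrm E_{Q^N}e^{iuS_N}=\prod_n(1+w_n),\qquad\text{where }w_n=\int h_j\,r_{d_n}\,dP\ \text{ for }n\in I_j.$$

Dominated convergence, with the bounds $|e^{ix}-1|\le|x|$ and $|e^{ix}-1-ix|\le x^2/2$ and with $\int\varphi_j\,dP=0$, shows that

$$\left\|\sqrt K\,h_j-iu\varphi_j\right\|\to0,\qquad K\int h_j\,dP\to-\frac{u^2}2\|\varphi_j\|^2.\tag{5}$$

From (3), (5) and the Cauchy–Schwarz inequality we obtain, uniformly in $n\in I_j$,

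$$\begin{aligned}w_n&=\int h_j\,dP+\int h_j\,(r_{d_n}-1)\,dP\\&=-\frac{u^2}{2K}\|\varphi_j\|^2+\frac{iu\,d_n}{\sqrt K}\int\varphi_j\,g\,dP+o(K^{-1}).\end{aligned}$$

Here $\|\varphi_j\|^2=\int\psi_{\theta_j}^2\,dP_{\theta_j}$ and $\int\varphi_j\,g\,dP=-\int\psi_{\theta_j}f_{\theta_j}'\,d\lambda$. Therefore (2) and Lemma 1 give

$$\max_n|w_n|=O(K^{-1}),\qquad\sum_nw_n\longrightarrow iu\beta-\frac{u^2v}2.$$

Since $1+w=\exp(w+O(|w|^2))$ for complex $w\to0$, it follows that

$$\mathrm E_{Q^N}e^{iuS_N}=\exp\Big(\sum_nw_n+O(K^{-1})\Big)\longrightarrow\exp\Big(iu\beta-\frac{u^2v}2\Big).$$

By (4), $\mathrm E_{Q^N}e^{iuT_N}$ has the same limit, and Lévy's continuity theorem completes the proof. □
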